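# Homotopic Policy Mirror Descent by Comparison of Minima

Claude

*Autonomous unpublished manuscript*

### A Short Proof of Policy Convergence and Implicit Regularization

**Abstract.** Li, Lan and Zhao proved that the last iterate of homotopic policy mirror descent (HPMD) converges to the optimal policy of maximal entropy, and they bounded the number of iterations needed. We give a short, self-contained proof of this theorem. Each iterate minimizes a cumulative objective, and comparing two consecutive minima gives an inequality that holds at every state. From it we obtain global linear convergence, local superlinear convergence, and an explicit $O(\gamma^k)$ bound on the distance to the limiting policy. This rate is sharp, and no support assumption or distribution mismatch coefficient appears. Two further comparisons identify the limit for every continuous, strictly convex distance-generating function. That argument needs neither decomposability nor convex conjugates, and it also covers polynomial stepsizes and stochastic policy evaluation.

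## 1 Introduction

Let $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ be a Markov decision process (MDP) with finitely many states and actions, transition kernel $\mathcal P$, costs $|c(s,a)|\le C$, and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns to each state a point $\pi(\cdot|s)$ of the probability simplex $\Delta_{\mathcal A}$. Its value functions are

$$
V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tc(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad
Q^\pi(s,a)=c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\pi(s').
$$

Write $V^*,Q^*$ for their minima over policies, and $\mathcal A^*(s)$ for the set of minimizers of $Q^*(s,\cdot)$. The optimal policies are those supported on these sets. Among them, the policy $\pi_U^*$ that is uniform on each $\mathcal A^*(s)$ has the largest entropy at every state.

Convergence in value is well understood for policy mirror descent [3, 7, 16]. When optimal actions are tied, convergence of the policy is a separate question. For the unregularized method with constant stepsizes, it holds for decomposable Legendre mirror maps [8] and can fail for non-decomposable ones [9]. HPMD, introduced by Li, Lan and Zhao [10], adds a vanishing regularizer to the update. Their main theorem [10, Section 3.3] states that $\pi_k\to\pi_U^*$ and gives an explicit iteration bound. We know of no other proof of it.

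Two features account for much of the work in [10]. The first is that the global estimate is an average over states. It comes from a three-point inequality, the performance difference lemma, and a Bregman potential weighted by an optimal stationary distribution. Returning to individual states then requires that distribution to have full support, and introduces a mismatch coefficient. A modification outlined in [10, Section 3.5] avoids the assumption but replaces $\gamma$ by an instance-dependent contraction factor.

The second is that general divergences are treated coordinatewise in the dual space. This calls for Lagrange multipliers, conjugate functions, a case distinction at the boundary, and a tail condition. Polynomial stepsizes and noisy evaluation each receive a further proof.

**Summary of Contributions.** We avoid both features by comparing objective values.

First, we evaluate each of two consecutive cumulative objectives at the minimizer of the other. This gives a statewise inequality (Lemma 2.1), which replaces the three-point inequality, the visitation measures, the potential, and the change of measure.

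Second, we reduce the main theorem to the boundedness of one accumulated error. The resulting bound (Theorem 3.2) holds for every finite MDP and improves the rate $\gamma^{k/2}$ obtained in [10] to $\gamma^k$.

Third, we prove a single limit theorem (Theorem 4.1) that contains the limit statements of all four last-iterate theorems of [10]. Uniform continuity takes the place of the dual analysis.

We keep the order of argument of [10]: first the values, then the suboptimal actions, then the ties. Other borrowed ideas are credited where they are used.

**Organization of the Paper.** Sections 2, 3.1 and 3.2 contain the whole proof of the main theorem. Section 3.3 checks our bounds against the constants of [10]. Section 4 treats general divergences and noise, and Section 5 concludes.

### 1.1 Notation and Terminology

The norm $\|\cdot\|$ is the largest absolute entry. Inequalities between vectors are entrywise, and scalars are identified with constant vectors. Put

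$$
\delta(s,a)=Q^*(s,a)-V^*(s),\qquad
\Delta^*=\min_{s,\ a\notin\mathcal A^*(s)}\delta(s,a),\qquad
\mu(\pi)=\max_s\sum_{a\notin\mathcal A^*(s)}\pi(a|s).
$$

As in [10], we exclude the trivial case in which every policy is optimal. In particular, $|\mathcal A|\ge2$.

Let $T_\pi V=c_\pi+\gamma P_\pi V$, where $c_\pi$ and $P_\pi$ are the cost vector and transition matrix of $\pi$. Thus $(T_\pi V^{\pi'})(s)=\langle Q^{\pi'}(s,\cdot),\pi(\cdot|s)\rangle$. We use the following textbook facts [14, Chapter 6]: the iterates of $T_\pi$ converge to its unique fixed point $V^\pi$, an optimal policy $\pi^*$ exists, and $V^*(s)=\min_aQ^*(s,a)$.

Iterating the monotone map $T_\pi$ shows that, for a scalar $x$,

$$
T_\pi V\le V+x\quad\Longrightarrow\quad V^\pi\le V+\frac{x}{1-\gamma}.\tag{1.1}
$$

We have $(T_\pi V^*-V^*)(s)=\langle\delta(s,\cdot),\pi(\cdot|s)\rangle$ and $0\le\delta\le2C/(1-\gamma)$. Hence $\pi$ is optimal exactly when $\mu(\pi)=0$, and (1.1) gives

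$$
\|Q^\pi-Q^*\|\le\gamma\|V^\pi-V^*\|\le\frac{2\gamma C}{(1-\gamma)^2}\,\mu(\pi).\tag{1.2}
$$

For a sequence of policies we abbreviate $V_k=V^{\pi_k}$, $Q_k=Q^{\pi_k}$, $\mu_k=\mu(\pi_k)$ and $E_k=V_k-V^*\ge0$.

## 2 HPMD in Cumulative Form

Given positive parameters $\eta_k$ and $\tau_k$, HPMD starts from the uniform policy $\pi_0$ and sets

$$
\pi_{k+1}(\cdot|s)=\operatorname*{argmin}_{p\in\Delta_{\mathcal A}}\ \eta_k\big[\langle Q_k(s,\cdot),p\rangle+\tau_k\mathrm{KL}(p\,\|\,\pi_0(\cdot|s))\big]+\mathrm{KL}(p\,\|\,\pi_k(\cdot|s)).\tag{2.1}
$$

Define

$$
\beta_k=\prod_{t<k}(1+\eta_t\tau_t),\qquad
\alpha_k=\eta_k\beta_k,\qquad
\sigma_k=\sum_{t<k}\alpha_t,\qquad
G_k=\sum_{t<k}\alpha_t(Q_t-Q^*)\ge0.
$$

Note that $\sum_{t<k}\alpha_t\tau_t=\beta_k-1$.

The solution of (2.1) satisfies $\beta_{k+1}\log\pi_{k+1}=\beta_k\log\pi_k-\alpha_kQ_k$, up to a term independent of the action. Therefore

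$$
\pi_k(a|s)\ \propto\ \exp\Big(-\frac1{\beta_k}\sum_{t<k}\alpha_tQ_t(s,a)\Big)\ \propto\ \exp\Big(-\frac{\sigma_k\delta(s,a)+G_k(s,a)}{\beta_k}\Big).\tag{2.2}
$$

Equivalently, $\pi_k(\cdot|s)$ minimizes over $\Delta_{\mathcal A}$ the function

$$
F_k(s,p)=\sum_{t<k}\alpha_t\langle Q_t(s,\cdot),p\rangle+h_k(s,p),\tag{2.3}
$$

with $h_k(s,p)=\beta_k\mathrm{KL}(p\,\|\,\pi_0(\cdot|s))$. This is the dual averaging form of the method [13], which is familiar in policy optimization [4, 12, 15].

### 2.1 Global Convergence at Every State

The next lemma uses only the size of the increments of $h_k$. For (2.1), its hypothesis holds with $\Phi=\log|\mathcal A|$.

**Lemma 2.1.** *Suppose that $\pi_k(\cdot|s)$ minimizes (2.3) for all $k\ge0$ and all $s$, where the $h_k$ are any functions with*

$$
0\le h_0\le\Phi,\qquad 0\le h_{k+1}-h_k\le\alpha_k\tau_k\Phi .
$$

*Then $V_{k+1}\le V_k+\tau_k\Phi/(1-\gamma)$, and every optimal policy $\pi^*$ satisfies*

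$$
\sum_{t<k}\alpha_tE_{t+1}\ \le\ \gamma P_{\pi^*}\sum_{t<k}\alpha_tE_t+\frac{\beta_k\Phi}{1-\gamma}.\tag{2.4}
$$

*Proof.* Let $m_k(s)=\min_pF_k(s,p)$. Evaluating $F_k$ at $\pi_{k+1}$, and $F_{k+1}$ at $\pi_k$, gives the left and right inequalities in

$$
T_{\pi_{k+1}}V_k\ \le\ \frac{m_{k+1}-m_k}{\alpha_k}\ \le\ V_k+\tau_k\Phi .
$$

The outer terms and (1.1) give the first claim. Apply $T_{\pi_{k+1}}$ to that claim and use the left inequality:

$$
V_{k+1}\le\frac{m_{k+1}-m_k}{\alpha_k}+\frac{\gamma\tau_k\Phi}{1-\gamma}.
$$

Now multiply by $\alpha_k$ and sum. Since $m_0\ge0$, $m_k(s)\le F_k(s,\pi^*(\cdot|s))$ and $h_k\le\beta_k\Phi$, we get

$$
\sum_{t<k}\alpha_tV_{t+1}\le m_k+\frac{\gamma\beta_k\Phi}{1-\gamma}\le\sum_{t<k}\alpha_tT_{\pi^*}V_t+\frac{\beta_k\Phi}{1-\gamma}.
$$

This is (2.4), because $T_{\pi^*}V_t=V^*+\gamma P_{\pi^*}E_t$. ∎

From here to the end of Section 3 we consider (2.1) with the parameters of the main theorem of [10], namely $\eta_k=\gamma^{-2(k+1)}$ and $1+\eta_k\tau_k=1/\gamma$. Then

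$$
\beta_k=\gamma^{-k},\qquad\alpha_k=\gamma^{-3k-2},\qquad\sigma_k=\gamma^{1-3k}\sum_{t<k}\gamma^{3t}.
$$

We also set

$$
M=\frac{3(C+\log|\mathcal A|)}{1-\gamma}>\frac2{1-\gamma}.
$$

**Theorem 2.2 (Global Linear Convergence).** *For all $k\ge1$, we have $\|G_k\|\le M\gamma^k\sigma_k$.*

*Proof.* Let $R_k=\sum_{t<k}\alpha_tE_t\ge0$. The left side of (2.4) equals $\gamma^3R_{k+1}-\gamma E_0$, and $\gamma^2\|R_1\|=\|E_0\|\le2C/(1-\gamma)$. Multiplying (2.4) by $\gamma^{2k-1}$ therefore gives

$$
\gamma^{2k+2}\|R_{k+1}\|\le\gamma^{2k}\|R_k\|+\frac{2C\gamma^{2k}+\gamma^{k-1}\log|\mathcal A|}{1-\gamma},\qquad k\ge1.
$$

Summing these inequalities,

$$
\gamma^{2k}\|R_k\|\le\sum_{t<k}\frac{2C\gamma^{2t}+\gamma^t\log|\mathcal A|}{1-\gamma}\le M\sum_{t<k}\gamma^{3t}=M\gamma^{3k-1}\sigma_k .
$$

The second inequality uses $1-\gamma^{jk}\le1-\gamma^{3k}$ and $j/(1-\gamma^j)\le3/(1-\gamma^3)$ for $j=1,2$. Finally, $\|G_k\|\le\gamma\|R_k\|$. ∎

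Comparing consecutive minima is the "be the leader" argument of online learning [5], and (2.4) is a statewise, summed counterpart of the recursions in [7, 10, 16]. Bellman monotonicity was used in place of the performance difference lemma in [3]. The closest work to this section is that of Nanda and Chen [12], who derive sup-norm convergence of policy dual averaging from monotonicity and contraction. In the normalization (2.3) their regularizer has constant weight. Here the weight grows, and its growth determines the limiting policy.

## 3 Local Acceleration and the Limiting Policy

By (2.2), suboptimal actions disappear once $G_k$ is small compared with $\sigma_k$. Optimal actions become equally likely once $G_k$ is small compared with $\beta_k$. Theorem 2.2 provides the first condition, and we will see that $G_k$ is then bounded.

### 3.1 Superlinear Decay of Suboptimal Actions

**Theorem 3.1 (Local Superlinear Convergence).** *For all $k\ge1$,*

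$$
\mu_k\le|\mathcal A|\exp\big(-\gamma^{1-2k}(\Delta^*-M\gamma^k)\big).
$$

*Proof.* The claim is trivial unless $\Delta^*\ge M\gamma^k$. For $a\notin\mathcal A^*(s)$ and $b\in\mathcal A^*(s)$, formula (2.2) and $G_k\ge0$ give

$$
\pi_k(a|s)\le\frac{\pi_k(a|s)}{\pi_k(b|s)}\le\exp\big(-\gamma^k(\sigma_k\Delta^*-\|G_k\|)\big).
$$

Apply Theorem 2.2 and $\sigma_k\ge\gamma^{1-3k}$, and sum over $a$. ∎

Comparisons of a suboptimal action with an optimal one also underlie the local results of [6, 10, 11].

### 3.2 Convergence of the Last Iterate

The limit can already be read off. By Theorem 3.1 and (1.2), $\|Q_k-Q^*\|$ decays doubly exponentially, while $\alpha_k$ grows only exponentially. So $G_k$ is bounded, and (2.2) gives $\pi_k\to\pi^*_U$. The next proof is this argument with constants.

**Theorem 3.2 (Last-iterate Policy Convergence).** *Let $K$ be the least integer $K\ge2$ with $M\gamma^K\le\Delta^*/2$, and let $\Gamma=M\gamma^{1-2K}/(1-\gamma^3)$. Then*

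$$
\|\pi_k-\pi_U^*\|\le3\Gamma\gamma^k\qquad\text{for all }k\ge0 .
$$

*In particular $\pi_k\to\pi^*_U$, and $\|\pi_{k+1}-\pi_U^*\|\le\epsilon$ whenever*

$$
k\ \ge\ 2(K-1)+\log_\gamma\frac{(1-\gamma^3)\epsilon}{3M}.\tag{3.1}
$$

*Proof.* The bound exceeds $1$ for $k<K$, so let $k\ge K$. Then $\Delta^*-M\gamma^k\ge M\gamma^k$. Using Theorem 3.1, $\log|\mathcal A|\le M/3$, and $x^4e^{-2x/3}\le(6/e)^4<24$ for $x\ge0$, we obtain

$$
\mu_k\le\exp\big(-\tfrac23M\gamma^{1-k}\big)\le24M^{-4}\gamma^{4k-4}.
$$

Since $M>2$ and $\Gamma\ge2\gamma^{-3}$, this gives $\mu_k\le\Gamma\gamma^k$. Together with (1.2) and $C/(1-\gamma)\le M/3$, it also gives

$$
\alpha_k\|Q_k-Q^*\|\le\frac{16\,\gamma^{k-5}}{(1-\gamma)M^3}\le2(1-\gamma)\gamma^{k-5}.
$$

Over $k\ge K$ these terms sum to at most $2\gamma^{-3}\le\Gamma$. Theorem 2.2 gives $\|G_K\|\le\Gamma$, so $\|G_k\|\le2\Gamma$.

By (2.2), any $a,b\in\mathcal A^*(s)$ now satisfy $\pi_k(a|s)\ge e^{-2\Gamma\gamma^k}\pi_k(b|s)$. Averaging over $b$ yields

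$$
\pi_k\ \ge\ e^{-2\Gamma\gamma^k}(1-\mu_k)\,\pi_U^*\ \ge\ (1-3\Gamma\gamma^k)\,\pi_U^* .
$$

If probability vectors satisfy $p\ge(1-x)q$ with $x\ge0$, then $\|p-q\|\le\sum_a(q_a-p_a)_+\le x$. This proves the bound. ∎

The boundedness of $G_k$ is a weighted analogue of the summability criterion that Li and Wei [8] use for the unregularized method.

### 3.3 Sharpness and Comparison with the Original Bounds

This subsection is not needed for the proof. It shows that the rate is exact and that our bounds imply those of [10].

The results of [10] assume that some optimal policy has a stationary distribution $\nu^*$ of full support. They involve $\varrho=\gamma\max_{s,a,s'}\mathcal P(s'|s,a)/\nu^*(s')\ge\gamma$. With $L=C+4\log|\mathcal A|$, the remaining constants are

$$
K_1=3\log_\gamma\frac{(1-\gamma)\Delta^*}{2\varrho L},\qquad
C_\gamma=\exp\frac{2C}{\gamma(1-\gamma)(1-\gamma^3)},
$$

$$
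A=\frac{2\varrho L}{\gamma(1-\gamma)(1-\gamma^2)},\qquad
B=\frac{4C|\mathcal A|C_\gamma}{(1-\gamma)(1-\gamma^{1/2})},
$$

and the least integer $\overline K_1>K_1$ with $\Delta^*\gamma^{-2\overline K_1-1}\ge5\overline K_1\log(1/\gamma)$. The condition given there for $\|\pi_{k+1}-\pi_U^*\|\le\epsilon$, where $0<\epsilon<1$, is

$$
k\ge\frac12\log_\gamma\frac{\Delta^*}{2\gamma\log(C_\gamma|\mathcal A|/\epsilon)}+2\overline K_1+\log_\gamma\frac D{2A}+2\log_\gamma\frac D{2B}.\tag{3.2}
$$

Two small corrections are required. The arXiv text prints $D=1+\epsilon/2$, whereas its proof needs $D=\log(1+\epsilon/2)$. Also, each iteration count $\log_\gamma(\cdot)$, including $K_1$, must be read as its positive part. The next example shows that the statement fails without them.

**Example 3.3.** Take states $1,2$ and actions $a,b$. At state $1$ both actions are free, $a$ stays, and $b$ moves to state $2$. At state $2$ both actions move to state $1$, with costs $0$ for $a$ and $C>0$ for $b$. Then $V^*=0$, $\Delta^*=C$ and $\mathcal A^*(1)=\{a,b\}$. The optimal policy that alternates between the states has $\varrho=2\gamma$.

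The Bellman equations give $V^\pi(2)-V^\pi(1)=C\pi(b|2)/(1+\gamma\pi(b|1))$. By (2.2),

$$
\log\frac{\pi_k(a|1)}{\pi_k(b|1)}\ge\frac C2\,\gamma^k\sum_{t<k}\gamma^{-3t-1}\pi_t(b|2).
$$

The term $t=0$ shows that $\|\pi_k-\pi_U^*\|=\Omega(\gamma^k)$, so the rate in Theorem 3.2 is sharp. This also rules out $D=1+\epsilon/2$, for which the right side of (3.2) is $O(\log\log(1/\epsilon))$.

Next take $\epsilon=1/4$ and $C=\gamma\to0$. Then $\pi_1(b|2)=1/(1+e)$, and the term $t=1$ shows that $\pi_2(a|1)\to1$. Without positive parts, the four terms of (3.2) tend to $0,2,0,-2$, which would wrongly admit $k=1$.

*The last-iterate bound.* With these corrections, (3.2) implies (3.1). Indeed, $D\le\epsilon/2$, so (3.2) gives

$$
\gamma^{-k}\ge\frac{8L\max\{1,4B\}^2}{(1-\gamma)(1-\gamma^3)\epsilon}\,\gamma^{-2\overline K_1},
\qquad\text{while (3.1) reads}\qquad
\gamma^{-k}\ge\frac{3M}{(1-\gamma^3)\epsilon}\,\gamma^{-2(K-1)}.
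$$

Moreover $\overline K_1\ge1$ and $\gamma^{-\overline K_1}\ge2\gamma L/((1-\gamma)\Delta^*)$. There are two cases.

- If $2C\le\log|\mathcal A|$, then $M\le L/(1-\gamma)$, and hence $K-1\le\overline K_1$.
- Otherwise $C>1/3$, so $4B\ge\frac{32}3e^{2/(3\gamma)}\ge7/\gamma$. Also $M\le3L/(1-\gamma)$, so $\gamma^{-(K-1)}\le\max\{1/\gamma,\,2M/\Delta^*\}\le(3/\gamma)\gamma^{-\overline K_1}$.

In both cases the first displayed inequality implies the second.

*The superlinear bound.* Let $k\ge K_1$ and $u=\gamma^{-k}\ge1$. Then $\Delta^*/(2\gamma)\ge Lu^{-1/3}/(1-\gamma)$, so

$$
Mu-\frac{\Delta^*u^2}{2\gamma}\le\frac{C(3u-u^{5/3})}{1-\gamma}\le\frac{3C}{1-\gamma}\le\log C_\gamma .
$$

Theorem 3.1 thus gives $2\mu_{k+1}\le2C_\gamma|\mathcal A|\exp(-\Delta^*\gamma^{-2k-1}/2)$. Since $2\mu$ is the $\ell_1$ distance to the set of optimal policies, this is the bound of [10, Section 3.1].

*The linear bound.* Let $e_t=\langle\nu^*,E_t\rangle$ and $X_j=\sum_{t<j}\alpha_t(e_{t+1}-\gamma e_t)$. By (2.4), $X_j\le\gamma^{-j}\log|\mathcal A|/(1-\gamma)$. Summation by parts gives

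$$
\gamma^{-k}e_k-e_0=\gamma^{2k-1}X_k+(1-\gamma^2)\sum_{j=1}^{k-1}\gamma^{2j-1}X_j\le\frac{2\log|\mathcal A|}{1-\gamma}.
$$

This is the linear bound of [10, Section 2.1], with $2$ in place of $4$.

## 4 HPMD with General Divergences and Inexact Evaluation

Let $w:\Delta_{\mathcal A}\to\mathbb R$ be continuous and strictly convex. Let $\pi^*_w(\cdot|s)$ be the unique minimizer of $w$ among distributions supported on $\mathcal A^*(s)$.

Start from any policy $\pi_0$ such that $w$ has a subgradient $g_0(s,\cdot)$ at each $\pi_0(\cdot|s)$. Given estimates $\widehat Q_k=Q_k+\xi_k$, set

$$
\begin{aligned}
\pi_{k+1}(\cdot|s)&=\operatorname*{argmin}_{p\in\Delta_{\mathcal A}}\ \eta_k\big[\langle\widehat Q_k(s,\cdot),p\rangle+\tau_kw(p)\big]+w(p)-\langle g_k(s,\cdot),p\rangle,\\
g_{k+1}&=\frac{g_k-\eta_k\widehat Q_k}{1+\eta_k\tau_k}.
\end{aligned}\tag{4.1}
$$

Up to a constant, the last two terms of the objective are the Bregman divergence from $\pi_k(\cdot|s)$. For $\xi_k=0$ this is the update and subgradient rule of [10, Section 4]. The subgradients there differ from ours by multiples of the all-ones vector, which have no effect on the simplex.

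### 4.1 Identification of the Limit

We keep the definitions of $\alpha_k,\beta_k,\sigma_k,G_k$ from the start of Section 2.

**Theorem 4.1 (Implicit Regularization).** *Suppose that*

$$
\sum_k\tau_k<\infty,\qquad\beta_k\to\infty,\qquad\beta_k/\sigma_k=O(\tau_k),\qquad\|\xi_k\|=o(\tau_k).
$$

*Then the iterates of (4.1) converge to $\pi^*_w$.*

*Proof.* The hypotheses give $\beta_k=o(\sigma_k)$ and $\sigma_k\to\infty$. Since $\sum_{t<k}\alpha_t\tau_t=\beta_k-1\to\infty$,

$$
y_t=o(\tau_t)\quad\Longrightarrow\quad\sum_{t<k}\alpha_ty_t=o(\beta_k).\tag{4.2}
$$

For every $k\ge0$, the point $\pi_k(\cdot|s)$ minimizes $w(p)-\langle g_k(s,\cdot),p\rangle$, and $\beta_kg_k=g_0-\sum_{t<k}\alpha_t\widehat Q_t$. Hence it minimizes

$$
\langle\sigma_k\delta(s,\cdot)+H_k(s,\cdot),p\rangle+\beta_kw(p),\qquad
H_k:=G_k-g_0+\sum_{t<k}\alpha_t\xi_t=G_k+o(\beta_k).\tag{4.3}
$$

*Values.* Add a constant so that $w\ge0$. Lemma 2.1 applies with

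$$
h_k(s,p)=\beta_kw(p)+\|g_0\|-\langle g_0(s,\cdot),p\rangle+\sum_{t<k}\alpha_t\big(\|\xi_t\|+\langle\xi_t(s,\cdot),p\rangle\big)
$$

and $\Phi=\max w+2\|g_0\|+2\sup_t\|\xi_t\|/\tau_t$. By its first claim, the nonnegative sequence $E_k+\frac{\Phi}{1-\gamma}\sum_{t\ge k}\tau_t$ is nonincreasing. So $E_k$ has a limit $E\ge0$. Dividing (2.4) by $\sigma_k$ and passing to the limit gives $E\le\gamma P_{\pi^*}E$. Thus $E=0$, and $\|H_k\|=o(\sigma_k)$.

*Suboptimal actions.* Fix $s$. Let $p_k=\pi_k(\cdot|s)$, and let $x_k$ be its mass outside $\mathcal A^*(s)$. Obtain $p_k'$ by moving that mass to one optimal action. Comparing $p_k$ with $p_k'$ in (4.3) gives

$$
(\sigma_k\Delta^*-2\|H_k\|)\,x_k\le\beta_k\big(w(p_k')-w(p_k)\big).\tag{4.4}
$$

Since $w$ is bounded, $x_k\to0$. Since $w$ is uniformly continuous, it follows that $w(p_k')-w(p_k)\to0$. Using (4.4) again, $x_k=o(\beta_k/\sigma_k)=o(\tau_k)$. This holds at every state, so $\mu_k=o(\tau_k)$.

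*Ties.* By (1.2) and (4.2), we now have $\|H_k\|=o(\beta_k)$. Comparing $p_k$ with $\pi^*_w(\cdot|s)$ in (4.3) gives

$$
w(p_k)\le w(\pi^*_w(\cdot|s))+2\|H_k\|/\beta_k=w(\pi^*_w(\cdot|s))+o(1).
$$

Every limit point of $p_k$ is therefore supported on $\mathcal A^*(s)$ and minimizes $w$ among such distributions. It must equal $\pi^*_w(\cdot|s)$, and compactness gives convergence. ∎

The last step is the classical selection argument for a vanishing regularizer; see [1]. If $w$ is Lipschitz, the right side of (4.4) is $O(\beta_kx_k)$, so $\pi_k$ is exactly optimal for all large $k$. This recovers the finite-time optimality found in [10], by the mechanism of exact regularization [2].

### 4.2 The Variants of HPMD

**Corollary 4.2.** *In each of the following cases, $\pi_k\to\pi^*_w$.*

1. *(Geometric stepsizes.) $\xi_k=0$, $1+\eta_k\tau_k=1/\gamma$, and $\eta_k=\eta_0\theta^k$ with $\theta>1$.*
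2. *(Polynomial stepsizes.) $\xi_k=0$, $\eta_k=k+k_0$, and $\tau_k=(k+k_0)^{-2}$ with $k_0\ge1$.*
3. *(Stochastic evaluation.) The parameters are as in case 1 with $\theta=\gamma^{b-1/2}$ for some $b\in(0,1/2)$, and $\mathbb E\|\xi_k\|^2\le\gamma^{k+1}$. Here the convergence is almost sure.*

*If $w$ is invariant under permutations of the actions, then $\pi^*_w=\pi^*_U$.*

*Proof.* In cases 1 and 3, $\tau_k$ decays geometrically, $\beta_k=\gamma^{-k}$, and

$$
\beta_k/\sigma_k\le\beta_k/\alpha_{k-1}=\theta\tau_k/(1-\gamma).
$$

In case 2, $\beta_k=(k+k_0)/k_0$ and $\beta_k/\sigma_k\sim3/k^2$. In case 3, $\mathbb E\|\xi_k\|/\tau_k=O(\gamma^{bk})$ is summable, so $\|\xi_k\|=o(\tau_k)$ almost surely. Theorem 4.1 thus applies in each case, pathwise in the third. The last claim holds because a unique minimizer is fixed by every permutation of $\mathcal A^*(s)$. ∎

The functions treated in [10, Section 4] are $w(p)=\sum_av(p_a)$, where $v$ is closed, strictly convex and finite on $[0,\infty)$. Such a $w$ is continuous on the simplex and invariant under permutations, and the initial conditions imposed there ensure that $g_0$ exists. Case 1 therefore contains the limit theorem of that section, without its differentiability assumption or its tail condition on the conjugate of $v$.

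With $w=\mathrm{KL}(\cdot\,\|\,\mathrm{uniform})$ and $g_0=0$, cases 2 and 3 give the limits in [10, Sections 3.4 and 5.3]. Theorem 4.1 also shows that the non-convergence found in [9] for non-decomposable mirror maps cannot occur for HPMD with these parameters and a continuous, strictly convex $w$.

## 5 Concluding Remarks

The implicit regularization of HPMD follows from comparing each iterate with a few competitors in its cumulative objective. Consecutive iterates control the values, a transfer of mass controls the suboptimal actions, and the minimizer of $w$ on the optimal face settles the ties. For the Kullback–Leibler divergence, the closed form (2.2) makes the last two steps explicit and gives the main theorem of [10] with the sharp rate $\gamma^k$. For the variants in Section 4 we have proved convergence and identified the limit. We have not rederived their explicit iteration counts or the sample complexity results of [10].

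## References

[1] H. Attouch. Viscosity solutions of minimization problems. *SIAM J. Optim.* 6, 1996.

[2] M. P. Friedlander and P. Tseng. Exact regularization of convex programs. *SIAM J. Optim.* 18, 2007.

[3] E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.

[4] C. Ju and G. Lan. Policy optimization over general state and action spaces. arXiv:2211.16715, 2022.

[5] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71, 2005.

[6] S. Khodadadian, P. R. Jhunjhunwala, S. M. Varma and S. T. Maguluri. On the linear convergence of natural policy gradient algorithm. arXiv:2105.01424, 2021.

[7] G. Lan. Policy mirror descent for reinforcement learning: linear convergence, new sampling complexity, and generalized problem classes. *Math. Program.* 198:1059–1106, 2023.

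[8] W. Li and K. Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626, 2026.

[9] W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

[10] Y. Li, G. Lan and T. Zhao. Homotopic policy mirror descent: policy convergence, implicit regularization, and improved sample complexity. arXiv:2201.09457, 2022. Journal version: *Math. Program.*, 2024, doi:10.1007/s10107-023-02017-4. Section numbers and constants refer to the arXiv text.

[11] D. Lin and Z. Zhang. On the convergence of policy in unregularized policy mirror descent. arXiv:2205.08176, 2022.

[12] P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: a Bellman-operator framework. arXiv:2605.10671, 2026.

[13] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.

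[14] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

[15] N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.

[16] L. Xiao. On the convergence rates of policy gradient methods. *J. Mach. Learn. Res.* 23(282):1–36, 2022.
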